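# A Universal Bound on the Effect of Markov Serial Dependency on Single-Server Waiting Times and Ruin Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a first-come-first-served single-server queue whose inputs are functions of a stationary first-order Markov chain. We prove that replacing the chain by an i.i.d. sequence with the same marginal changes the distribution function of the waiting time by at most $C\phi$. Here $\phi^2$ is Pearson's coefficient of two consecutive states and $C$ is an absolute constant, which we do not evaluate. The bound holds at every horizon and in steady state, at every load, and without moment or regularity assumptions. It also holds for the ruin probabilities of the associated random walk.

The bound is sharp up to a constant. Given upper bounds $\lambda_i\le 1$ on the canonical correlations of the chain, the worst error over all such queues is of order $\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$. In contrast, a chain with arbitrarily small maximal correlation and mutual information can move the steady-state probability of delay from nearly one to nearly zero. For increments with negative mean and finite variance, and $\phi<1$, we also extend Kingman's bound on the mean waiting time, with the optimal factor $(1+\phi)/(1-\phi)$.

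## 1 Introduction

Simulation models of service systems usually take their inputs to be i.i.d., although data seldom are. The experiments of Livny, Melamed and Tsiolis [15] showed how badly this can misrepresent a queue. A modeler would therefore like one number, depending on the input alone, whose smallness guarantees that the i.i.d. model is adequate.

Lam [12] proposed Pearson's $\phi^2$-coefficient as a nonparametric measure of dependency for simulation. He optimized a bounded, finite-horizon performance measure over stationary Markov inputs with a given marginal and $\phi^2\le\eta$. As $\eta\to0$, the optimal values move by a computable "nonparametric derivative" times $\sqrt\eta$.

That expansion concerns one fixed system. Its coefficient, its remainder and its range of validity depend on the horizon $T$ and on the marginal. Some such restriction is unavoidable for arbitrary costs. Pinsker's inequality bounds the change in a probability by $\sqrt{(T-1)\eta/2}$, and a long enough path does distinguish a dependent ergodic chain from an i.i.d. sequence. A queue in heavy traffic, or with heavy tails, remembers arbitrarily many inputs. One might thus expect its tolerance for dependency to shrink to zero.

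We show that this does not happen. For a single-server queue driven by a stationary first-order Markov chain,
$$
\sup_z\big|P_f(W_T>z)-P_0(W_T>z)\big|\le C\phi ,\qquad 0\le T\le\infty,
$$
where $P_f$ is the Markov model, $P_0$ is the i.i.d. model with the same marginal, and $C$ is an absolute constant (Theorem 1). Nothing is assumed about the state space, the load or the tails. As a consequence, Lam's derivative for waiting-time probabilities is bounded by one constant over all such queues and horizons.

Our second result shows that this guarantee is particular to $\phi^2$, which is the sum of the squared canonical correlations of two consecutive states. For any finite list of upper bounds on those correlations, we construct a stable queue that attains the order of our bound (Theorem 2). No universal guarantee exists, at any rate of convergence, in terms of the maximal correlation or of any $\ell_p$-norm of the canonical correlations with $p>2$. The same is true of mutual information. The reason is that a queue can be affected by dependency on many separate scales, and these effects add.

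The proof of Theorem 1 has three steps.

1. A first-passage identity removes the barrier from the part of the path that precedes the perturbation. That part then enters only through its sum, so it can be symmetrized.
2. Symmetrization bounds the effect of a dependent pair at time $n$ by $C\phi/n$, which just fails to be summable. A subsampling inequality improves this, with an error whose sum over all $n$ is controlled by $\phi$.
3. The remaining sum is controlled by the concentration function of the Markov waiting time. We bound that function by applying the theorem itself at shorter horizons.

We close with related work. The continuity theory of Zolotarev [21] and Borovkov [2] estimates the response of a queue to a perturbation of its driving sequence. It allows the marginal to move, which rules out uniformity in the load. Whitt and You [20] give approximations for queues with dependent inputs, Ciucu and Poloczek [3] give martingale tail bounds, and Mou and Maguluri [17] obtain the heavy-traffic limit of the mean under Markovian arrivals.

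The closest horizon-free comparisons that we know of concern other functionals. De Bernardini, Gallesco and Popov [5] compare the occupation measures of a chain and an i.i.d. sequence when the transition density is Hölder continuous and uniformly close to one. Work on expander walks [4, 8] treats symmetric functions and permutation branching programs in terms of the second singular value. We borrow from that literature the expansion of the transition operator around its rank-one part. Waiting times, however, depend on the order of the inputs through a non-invertible recursion, and Theorem 2 shows that the second singular value does not control them. Other borrowed tools are credited where they are used.

## 2 Problem Framework

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. Under the benchmark $P_0$, the inputs $X_1,X_2,\dots$ are i.i.d. with law $\pi$. Under $P_f$ they form a stationary Markov chain with marginal $\pi$ and transition kernel $L(x,y)\pi(dy)$, where
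$$
L\ge0,\qquad \int L(x,y)\,\pi(dy)=\int L(x,y)\,\pi(dx)=1 .
$$
Such inputs are called 1-dependent in [12]. Put
$$
K=L-1,\qquad \phi=\|K\|_2<\infty ,
$$
with the norm taken in $L^2(\pi\otimes\pi)$. Then $\phi^2$ is Pearson's coefficient. We call a kernel *centered* if its integral in either variable vanishes, as is the case for $K$.

We also regard $K$ as an operator on $L^2(\pi)$. Its singular values $s_1\ge s_2\ge\cdots$ are the canonical correlations of $(X_1,X_2)$, and $\phi^2=\sum_i s_i^2$ [13]. The largest, $s_1\le\phi$, is the maximal correlation.

Let $\xi:\mathcal X\to\mathbb R$ be measurable. Write $\xi_t=\xi(X_t)$, $S_0=0$ and $S_n=\xi_1+\dots+\xi_n$. For $w\ge0$ define
$$
M_T=\max_{0\le n\le T}S_n,\qquad M_T^w=\max\{M_T,\,S_T+w\},\qquad M_\infty=\sup_{n\ge0}S_n .
$$
The event $\{M_T>z\}$ is ruin by time $T$ with initial capital $z$.

In the queueing interpretation, $X_t$ determines the service time of customer $t-1$ and the time $A_t$ between arrivals $t-1$ and $t$. The increment $\xi_t$ is the former minus the latter. The two may be dependent, and $X_t$ may have further hidden components; $\phi$ always refers to the whole state. The waiting times satisfy
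$$
W_0=w,\qquad W_t=(W_{t-1}+\xi_t)^+ .
$$

Unrolling this recursion shows that $W_T$ is $M_T^w$ computed from $X_T,\dots,X_1$. The reversed chain has kernel $L(y,x)$ and the same canonical correlations. For $w=0$, the law of $W_T$ therefore increases stochastically to that of a possibly infinite variable $W_\infty$, distributed as $M_\infty$ for the reversed chain [16]. We call $W_\infty$ the steady-state waiting time.

For waiting-time probabilities, the optimization pair of [12] is
$$
\begin{aligned}
\max/\min\quad &P_f(W_T>z)\\
\text{subject to}\quad &\phi^2\le\eta,\\
&\{X_t\}\text{ is a stationary Markov chain with marginal }\pi .
\end{aligned}\tag{1}
$$
We seek bounds on (1) that are uniform in $\pi$, $\xi$, $T$ and $z$.

## 3 A Warm-Up: The Mean Waiting Time

When the variance is finite, the mean can be treated directly and with a sharp constant.

**Proposition 1.** *Suppose that $E_0\xi_1=-\gamma<0$, $\mathrm{Var}_0(\xi_1)=\sigma^2<\infty$ and $s_1<1$. Then*
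$$
E_fW_\infty\le\frac{1+s_1}{1-s_1}\cdot\frac{\sigma^2}{2\gamma}.
$$
*In particular, if $\phi^2\le\eta<1$, the bound holds with the factor $(1+\sqrt\eta)/(1-\sqrt\eta)$. For each $\eta$, this factor is the smallest one valid for all such queues.*

The case $K=0$ is Kingman's bound [11], and we follow his argument of squaring the recursion. The same factor is familiar from concentration inequalities for Markov chains [14].

*Proof.* Take $w=0$. Put $I_t=(W_{t-1}+\xi_t)^-$ and $\Delta_t=W_t-W_{t-1}=\xi_t+I_t$. When $I_t>0$ we have $|\xi_t|=|\Delta_t|+I_t$, so always $\Delta_t^2+I_t^2\le\xi_t^2$. Since $W_t$ increases stochastically, $E_f\Delta_t\ge0$, and hence $E_fI_t\ge\gamma$. Therefore
$$
E_f\Delta_t^2\le E_f\xi_t^2-E_fI_t^2\le\sigma^2 .
$$
For $j<t$, the Markov property gives
$$
\mathrm{Cov}_f(\Delta_j,\xi_t)=E_f\big[\Delta_j\,(K^{t-j}\xi)(X_j)\big]\le s_1^{t-j}\sigma^2 .
$$
Now use $W_t^2=(W_{t-1}+\xi_t)^2-I_t^2$ and $W_{t-1}=\sum_{j<t}\Delta_j$ to get
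$$
0\le E_fW_t^2-E_fW_{t-1}^2\le-2\gamma E_fW_{t-1}+\frac{2s_1}{1-s_1}\sigma^2+\sigma^2 .
$$
Monotone convergence gives the bound.

For optimality, let $\pi$ be uniform on $\{-1,1\}$, $L(x,y)=1+\sqrt\eta\,xy$ and $\xi(x)=\sigma x-\gamma$. This chain is reversible and has $\phi^2=\eta$. The asymptotic variance of its partial sums is $\sigma_*^2=\sigma^2(1+\sqrt\eta)/(1-\sqrt\eta)$. The invariance principle on bounded time intervals and Fatou's lemma give
$$
\liminf_{\gamma\downarrow0}\gamma E_fW_\infty\ge E\sup_{t\ge0}(\sigma_*B_t-t)=\sigma_*^2/2 ,
$$
where $B$ is a standard Brownian motion. ∎

Only $s_1$ enters this upper bound. Comparing the two models will require all the canonical correlations.

## 4 Sensitivity of the Waiting-Time Distribution

### 4.1 Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $\mathcal X$, $\pi$, $L$ and $\xi$ as in Section 2, all finite $T$, all $w\ge0$ and all $z\in\mathbb R$,*
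$$
\big|P_f(M_T^w>z)-P_0(M_T^w>z)\big|\le C\phi .
$$
*The same bound holds for $M_\infty$.*

**Corollary 1.** *Let $C$ be the constant of Theorem 1.*

*(a) Both optimal values of (1) lie within $C\sqrt\eta$ of $P_0(W_T>z)$. This holds for every finite $T$ and initial workload, and for $W_\infty$.*

*(b) Let $N_T$ be the number of the customers $0,\dots,T-1$ still present when customer $T$ arrives. Then $|P_f(N_T\ge j)-P_0(N_T\ge j)|\le(2C+1)\phi$ for all $j$ and all finite $T$.*

*(c) For finite $T$, let $h=1\{W_T>z\}$. Let $R$ be the orthogonal projection of $\sum_{t=2}^TE_0[h\mid X_{t-1}=x,X_t=y]$ onto the centered kernels. Then Lam's derivative $\mathrm{sd}_0(R)=\|R\|_2$ is at most $C$.*

*Proof.* Part (a) is Theorem 1 for the reversed chain.

For (b), let $1\le j\le T$. Then $N_T\ge j$ exactly when $W_{T-j+1}>A_{T-j+2}+\dots+A_T$. If $j\ge2$, deleting the factor $L(X_{T-j+1},X_{T-j+2})$ from the likelihood ratio makes the two sides independent. This changes probabilities by at most $E_0|K|\le\phi$. Now apply Theorem 1 to each side, noting that a sum of nonnegative terms equals its running maximum.

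For (c), the kernel $R$ is bounded, so $K=\epsilon R$ is admissible for small $\epsilon>0$. It gives $E_fh-E_0h=\epsilon\|R\|_2^2+O(\epsilon^2)$ and $\phi=\epsilon\|R\|_2$. Apply Theorem 1 and let $\epsilon\to0$. ∎

The rest of this section proves Theorem 1. From now on $C$ denotes an absolute constant that may change from line to line. We may assume that $\phi\le1/2$ and that $\xi$ is not $\pi$-a.e. constant. Fix $\pi$, $L$ and $\xi$, and put
$$
\delta_T=\sup_{z\in\mathbb R,\;w\ge0}\big|P_f(M_T^w>z)-P_0(M_T^w>z)\big| .
$$

### 4.2 Removing the Barrier

Fix $w\ge0$ and write
$$
Y_{t,T}=\max\Big\{\max_{t\le j\le T}S_j,\;S_T+w\Big\},
$$
so that $Y_{0,T}=M_T^w$. Let $K_j=K(X_j,X_{j+1})$ and $L_j=1+K_j$. Expand $\prod_j(1+K_j)$ and group its terms by their first maximal run of consecutive factors $K_j$. This gives
$$
\prod_{j=1}^{T-1}L_j-1=\sum_{\substack{t,k\ge1\\ t+k\le T}}G^T_{t,k},\qquad
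G^T_{t,k}=K_t\cdots K_{t+k-1}\prod_{j=t+k+1}^{T-1}L_j .\tag{2}
$$
The kernel $|K|$ has operator norm at most $\phi$, so $E_0|G^T_{t,k}|\le\phi^k$. Define
$$
\Gamma_T(x)=\sum_{\substack{t,k\ge1\\ t+k\le T}}E_0\big[G^T_{t,k}\,1\{Y_{t,T}>x\}\big],\qquad x\in\mathbb R .
$$
The indicator here depends on $X_1,\dots,X_t$ only through $S_t$.

**Lemma 1** (First-passage reduction). *For every $z$,*
$$
\big|P_f(M_T^w>z)-P_0(M_T^w>z)\big|\le2\max_{T'\le T}\,\sup_x|\Gamma_{T'}(x)| .
$$

*Proof.* We may take $z\ge0$. Let $\tau=\inf\{n\ge1:S_n>z\}$. For $1\le t<T$,
$$
1\{M_T^w>z\}=1\{\tau<t\}+1\{Y_{t,T}>z\}-\sum_{a=1}^{t-1}1\{\tau=a\}\,1\{Y_{t,T}>z\}.
$$
Multiply by $G^T_{t,k}$, take $E_0$, and sum over $t$ and $k$. By (2), the left side becomes the difference of the two probabilities.

The first term on the right contributes zero. Indeed, $X_t$ appears in $1\{\tau<t\}G^T_{t,k}$ only through the centered factor $K_t$. In the last term, $G^T_{t,k}$ does not involve $X_1,\dots,X_a$. Conditioning on these variables and shifting time by $a$, we find that the difference equals
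$$
\Gamma_T(z)-\sum_{a=1}^{T-1}E_0\big[1\{\tau=a\}\,\Gamma_{T-a}(z-S_a)\big].
$$
The events $\{\tau=a\}$ are disjoint, which proves the lemma. ∎

### 4.3 The Effect of One Dependent Pair

Since no moments are assumed, we measure scale by truncation. Let $\xi_*$ be a median of $\xi_1$. For $r>0$ put
$$
D(r)=E_0\min\Big\{1,\frac{(\xi_1-\xi_*)^2}{r^2}\Big\},\qquad
\mu(r)=\xi_*+E_0\big[(-r)\vee(\xi_1-\xi_*)\wedge r\big].
$$
Set $D(0)=P_0(\xi_1\ne\xi_*)$ and $\mu(0)=\xi_*$. Both functions are continuous on $[0,\infty)$. The function $D$ is nonincreasing with values in $(0,1]$. As $r\to\infty$, both $D(r)$ and $\mu(r)/r$ tend to zero.

Write $Q_f(V,r)=\sup_xP_f(|V-x|\le r)$ for the concentration function, and define $Q_0$ likewise. The next lemma adapts two classical estimates to the chain. It is proved in Appendix A.

**Lemma 2** (Scale estimates). *Let $n\ge1$ and $r\ge0$. The following hold under $P_f$, and hence also under $P_0$.*

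*(a) $P_f\big(\max_{j\le n}|S_j-j\mu(r)|>r\big)\le CnD(r)$.*

*(b) If $V-S_n$ is a real-valued measurable function of $X_{n+1},X_{n+2},\dots$, then $Q_f(V,r)\le C(nD(r))^{-1/2}$.*

We use the following benchmark quantities:
$$
\rho_n(r)=P_0(S_n>-r),\qquad \rho_n=\rho_n(0),\qquad
\theta_n(y)=\min\{P_0(S_n>y),\,P_0(S_n\le y)\}.
$$
Lemma 2(a) implies that, for every $r\ge0$,
$$
\theta_n(y)\le CnD(r)+1\{-r\le y-n\mu(r)<r\}.\tag{3}
$$

Let $\Phi(t)=\min\{t^4,t\}$ for $t\ge0$. Splitting the sum at $p=t^2$ shows that
$$
\sum_{p\ge1}\Phi(t/\sqrt p)\le Ct^2 .\tag{4}
$$
If $h_1,h_2,\dots$ are i.i.d. real variables with mean zero, then also
$$
\sum_{p\ge1}E\,\Phi\Big(\frac{|h_1+\dots+h_p|}{p}\Big)\le C\,Eh_1^2 .\tag{5}
$$
This is a form of the Hsu–Robbins theorem [10, 6]. Appendix A includes its short proof.

The following lemma bounds a centered sum on a rare event. The Cauchy–Schwarz inequality would give the square root of the probability of that event. We need the first power.

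**Lemma 3** (Subsampling). *Let $n\ge2$ and $r\ge0$. Let $(u_i,\zeta_i)$, $1\le i\le n$, be i.i.d. pairs, where $\zeta_i$ has the law of $\xi_1$. Suppose that $u_i$ takes values in a separable Hilbert space, with $Eu_i=0$ and $E\|u_i\|^2=\sigma^2<\infty$. Then*
$$
E\Big[\Big\|\frac1{\sqrt n}\sum_iu_i\Big\|;\ \sum_i\zeta_i>-r\Big]
\le C(1+\sigma)\big(\rho_{\lfloor n/2\rfloor}(r)+\rho_{\lceil n/2\rceil}(r)\big)+Cn\,E\Phi\Big(\frac{\|u_1\|}{\sqrt n}\Big).
$$

*Proof.* Let $\bar\rho=\rho_{\lfloor n/2\rfloor}(r)+\rho_{\lceil n/2\rceil}(r)$. Independently of the sample, split the indices uniformly at random into sets $B_1,B_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Put
$$
F=\Big\{\sum_i\zeta_i>-r\Big\},\quad F_k=\Big\{\sum_{i\in B_k}\zeta_i>-r\Big\},\quad
U=\sum_iu_i,\quad U_k=\frac n{|B_k|}\sum_{i\in B_k}u_i .
$$
Since $r\ge0$, we have $F\subset F_1\cup F_2$. Hence $P(F)\le\bar\rho$, and
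$$
\|U\|1_F\le\|U_2\|1_{F_1}+\|U_1\|1_{F_2}+\big(\|U-U_1\|+\|U-U_2\|\big)1_F .
$$

Given the split, $U_2$ is independent of $F_1$ and $U_1$ is independent of $F_2$. Also $E\|U_k\|^2\le3n\sigma^2$. Given the sample, the variance formula for sampling without replacement bounds the conditional mean of $\|U-U_k\|^2$ by $3\sum_i\|u_i\|^2$. With $t_i=\|u_i\|/\sqrt n$, we obtain
$$
n^{-1/2}E\big[\|U\|;F\big]\le\sqrt3\,\sigma\bar\rho+2\sqrt3\,E\Big[\Big(\sum_it_i^2\Big)^{1/2};F\Big].
$$

Let $Z$ be $\sum_it_i^21\{t_i\le1\}$ minus its mean. That mean is at most $\sigma^2$, and $|Z|^{1/2}\le1+Z^2$. Thus
$$
\Big(\sum_it_i^2\Big)^{1/2}\le1+\sigma+Z^2+\sum_it_i1\{t_i>1\}.
$$
Because $EZ^2\le nE[t_1^4;t_1\le1]$, the integral of the right side over $F$ is at most $(1+\sigma)\bar\rho+nE\Phi(t_1)$. ∎

**Lemma 4** (One dependent pair). *Let $H$ be a centered kernel with $\|H\|_2=1$. There are Borel functions $\beta_n\ge0$ for $n\ge2$, and numbers $\epsilon_n\ge0$ with $\sum_{n\ge4}\epsilon_n\le C$, such that for all $c,y\in\mathbb R$,*
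$$
\Big|E_0\big[H(X_{n-1},X_n)\,1\{S_{n-1}+\max(c,\xi_n)>y\}\big]\Big|\le\beta_n(y),\tag{6}
$$
$$
\beta_n(y)\le\frac Cn\sqrt{\theta_n(y)},\tag{7}
$$
$$
\beta_n(y)\le\frac Cn\Big(\rho_{\lfloor n/4\rfloor}(|y|)+\rho_{\lceil n/4\rceil}(|y|)\Big)+\epsilon_n\qquad(n\ge4).\tag{8}
$$

*Proof.* Let $p=\lfloor n/2\rfloor$, $q=n-p$ and $\bar H(\cdot)=p^{-1}\sum_{i\le p}H(X_i,\cdot)$. Then $\int\bar H\,d\pi=0$ and $E_0\|\bar H\|_2^2=1/p$. Let $\{X_j'\}$ be an independent copy of the i.i.d. input, and write $\xi_j'=\xi(X'_j)$.

The indicator in (6) is symmetric in $X_1,\dots,X_{n-1}$, so we may replace $H(X_{n-1},X_n)$ by $\bar H(X_n)$. We may then subtract the same indicator with $\xi_n'$ in place of $\xi_n$, since that term has expectation zero. If the two indicators differ, they also differ when $c=-\infty$. So (6) holds with
$$
\beta_n(y)=E_0\Big[|\bar H(X_n)|\;\big|1\{S_{n-1}+\xi_n>y\}-1\{S_{n-1}+\xi_n'>y\}\big|\Big].
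$$

For $p<j\le n$, put
$$
u_j=\big(|\bar H(X_j)|+|\bar H(X_j')|\big)\,\mathrm{sgn}(\xi_j-\xi_j'),\qquad \bar u=\frac1q\sum_{j=p+1}^nu_j .
$$
Given $X_1,\dots,X_p$, the $u_j$ are i.i.d. with mean zero and second moment at most $4\|\bar H\|_2^2$.

The difference of indicators in $\beta_n$, when nonzero, has the sign of $\xi_n-\xi_n'$. Swapping $X_n$ and $X_n'$ in its second term, and then using exchangeability, gives
$$
\beta_n(y)=E_0[u_n1\{S_n>y\}]=E_0[\bar u\,1\{S_n>y\}]=-E_0[\bar u\,1\{S_n\le y\}].
$$
Since $E_0\bar u^2\le4/(pq)$, the Cauchy–Schwarz inequality proves (7).

For (8), let $r=|y|$ and $\bar\rho=\rho_{\lfloor n/4\rfloor}(r)+\rho_{\lceil n/4\rceil}(r)$. If $S_n>y$, then $S_p>-r$ or $S_n-S_p>-r$. We treat these two events separately. The rounded halves of $p$ and $q$ all belong to $\{\lfloor n/4\rfloor,\lceil n/4\rceil\}$.

For the first event, apply Lemma 3 to the vectors $H(X_i,\cdot)\in L^2(\pi)$, $i\le p$:
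$$
E_0\big[|\bar u|;S_p>-r\big]\le\frac2{\sqrt q}E_0\big[\|\bar H\|_2;S_p>-r\big]
\le\frac Cn\bar\rho+C\,E_0\Phi\Big(\frac{\|H(X_1,\cdot)\|_2}{\sqrt p}\Big).
$$

For the second, condition on $X_1,\dots,X_p$ and apply Lemma 3 to the $q$ scalars $\sqrt p\,u_j$. Their conditional standard deviation is at most $2\sqrt p\|\bar H\|_2$, which has mean at most $2$. Using $p\le q$ and $\Phi(s+t)\le16(\Phi(s)+\Phi(t))$, we get
$$
E_0\big[|\bar u|;S_n-S_p>-r\big]\le\frac Cn\bar\rho+C\,E_0\Phi\big(|\bar H(X_n)|\big).
$$

Let $\epsilon_n$ be the sum of the two terms containing $\Phi$. It does not depend on $y$, and each value of $p$ comes from two values of $n$. By (4), the first terms sum to at most $C\|H\|_2^2$. For the second terms, fix $x$, apply (5) to $h_i=H(X_i,x)$, and integrate over $\pi(dx)$. They also sum to at most $C\|H\|_2^2$. ∎

To sum these bounds over time, define
$$
\ell(a,b)=\sum_{a<n\le b}\frac{\rho_n}n,\qquad \Lambda_m(r)=\ell\big(1/D(r),\,m\big).
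$$
The function $\Lambda_m$ is nonincreasing. Roughly, it counts the time scales up to $m$ on which the benchmark walk is positive and has fluctuations larger than $r$.

**Lemma 5** (Summation over time). *For $\beta_n$ as in Lemma 4, all $m\ge2$ and all $y$,*
$$
\sum_{n=2}^m\beta_n(y)\le C\big(1+\Lambda_m(|y|/2)\big).
$$

*Proof.* Put $r=|y|/2$ and $N=1/D(r)\ge1$.

For $n\le8N$, use (7) and (3). The first term of (3) contributes at most $C\sum_{n\le8N}n^{-1}(n/N)^{1/2}\le C$. The indicator in (3) can be nonzero only if $r>0$ and $r\le n|\mu(r)|\le3r$. The sum of $1/n$ over such $n$ is at most $1+\log3$.

For $8N<n\le m$, use (8). The indices $j=\lfloor n/4\rfloor,\lceil n/4\rceil$ lie in $(N,m]$, and each occurs a bounded number of times. By Lemma 2(b),
$$
\rho_j(2r)\le\rho_j+Q_0(S_j,r)\le\rho_j+C(N/j)^{1/2}.
$$
This range therefore contributes at most
$$
C\ell(N,m)+C\sum_{j>N}j^{-1}(N/j)^{1/2}+\sum_n\epsilon_n\le C\big(1+\Lambda_m(r)\big).\qquad ∎
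$$

### 4.4 Anti-Concentration of the Maximum

The bound of Lemma 5 can be large near $y=0$. We will apply it at $y=x-M_m$ under $P_f$, so we must show that the Markov maximum seldom falls very near a given point. A crude comparison with the benchmark at shorter horizons is enough for this.

We use Spitzer's identity [19] in the following form. Let $N$ be independent of the i.i.d. walk, with $P(N=k)=(1-q)q^k$ for $k\ge0$. Then $M_N$ is compound Poisson, with Lévy measure $\sum_{i\ge1}(q^i/i)P_0(S_i\in\cdot)$ restricted to $(0,\infty)$. Taking $q=e^{-1/n}$ makes $P(N\le n)\ge1/2$. Hence, for $x\ge0$,
$$
P_0(M_n\le x)\le2P_0(M_N\le x)\le2\exp\Big(-\frac1e\sum_{i\le n}\frac{P_0(S_i>x)}i\Big).\tag{9}
$$

**Lemma 6** (Anti-concentration). *Suppose that $\delta_j\le1/4$ for all $j\le m$. Then $Q_f(M_m,r)\le C\Lambda_m(r)^{-2}$ for every $r\ge0$ with $\Lambda_m(r)>0$. Consequently,*
$$
E_f\Lambda_m\big(|x-M_m|/2\big)\le C\qquad\text{for every }x .\tag{10}
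$$

*Proof.* Let $a>0$ be an absolute constant, to be fixed in Step 2. We may assume that $\Lambda=\Lambda_m(r)$ exceeds a large absolute constant, chosen after $a$. Put $B=\lceil\Lambda\rceil^4$ and $J=\lceil2\log_2\Lambda\rceil$.

*Step 1: time blocks.* Let $t_0=B\lceil1/D(r)\rceil$. Given $t_j$, let $n_j$ be the least integer with $\ell(10Bt_j,n_j)\ge a$, and put $t_{j+1}=2t_j+n_j$. Since $\rho_n\le1$ and $t_{j+1}\le2n_j$,
$$
\ell(1/D(r),t_0)\le1+\log B,\qquad \ell(t_j,t_{j+1})\le\log(20B)+a+1 .
$$
Thus $J$ steps use only $O(\log^2\Lambda)$ of the total $\ell(1/D(r),m)=\Lambda$. It follows that $n_0,\dots,n_{J-1}$ exist and that $t_J<m$.

*Step 2: levels.* The function $\psi(v)=D(v)+|\mu(v)|/v$ is continuous on $(0,\infty)$ and tends to zero at infinity. It exceeds $1/(Bt_j)$ for $v$ slightly larger than $r$. So we can choose $r_j>0$ with $\psi(r_j)=1/(Bt_j)$. Write $D_j=D(r_j)$.

We claim that for $n>10Bt_j$,
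$$
P_0(|S_n|\le4r_j)\le C\min\{nD_j,\,(nD_j)^{-1/2}\}.
$$
If $nD_j\ge1$, this follows from Lemma 2(b). If $nD_j<1$, then $n|\mu(r_j)|>9r_j$, and it follows from Lemma 2(a).

The right side divided by $n$ has sum at most $C$ over all $n$. Therefore
$$
\sum_{n\le n_j}\frac{P_0(S_n>4r_j)}n\ge a-C .
$$
By (9), we can fix $a$ so that $P_0(M_{n_j}\le4r_j)\le1/4$. Since $\delta_{n_j}\le1/4$,
$$
P_f(M_{n_j}\le4r_j)\le1/2 .\tag{11}
$$

*Step 3: the maximum is usually attained after $t_0$.* For $0\le j<J$, let
$$
E_j=\Big\{\max_{i\le2t_j}|S_i|>2r_j\Big\},\qquad
F_j=\Big\{\max_{0\le i\le n_j}(S_{2t_j+i}-S_{2t_j})\le4r_j\Big\}.
$$
We have $2t_j|\mu(r_j)|\le r_j$, so Lemma 2(a) gives $P_f(E_j)\le Ct_jD_j\le C/B$.

The events $F_0,\dots,F_{j-1}$ depend on inputs up to time $t_j$. The event $F_j$ depends on inputs from time $2t_j+1$ onward. The covariance of two events separated in this way is at most $s_1^{t_j+1}\le2^{-B}$ in absolute value. By (11) and stationarity,
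$$
P_f\Big(\bigcap_{j<J}F_j\Big)\le2^{-J}+J2^{-B}.
$$

Let $V=\max_{t_0\le i\le m}S_i$. If for some $j$ neither $E_j$ nor $F_j$ occurs, then $V>2r_j\ge M_{t_0}$, and so $M_m=V$. Lemma 2(b) gives $Q_f(V,r)\le C(t_0D(r))^{-1/2}\le CB^{-1/2}$. Hence
$$
Q_f(M_m,r)\le CB^{-1/2}+CJ/B+2^{-J}+J2^{-B}\le C\Lambda^{-2}.
$$

*Step 4: proof of (10).* For $u>0$, the set $I_u=\{r\ge0:\Lambda_m(r)\ge u\}$ is empty or an interval containing zero. In the latter case,
$$
P_f\big(|x-M_m|/2\in I_u\big)\le\sup_{r\in I_u}Q_f(M_m,2r)\le2\sup_{r\in I_u}Q_f(M_m,r)\le Cu^{-2}.
$$
Integrating $\min\{1,Cu^{-2}\}$ over $u$ completes the proof. ∎

### 4.5 Completion of the Proof

**Proposition 2.** *Let $U\ge2$, and suppose that $\delta_j\le1/4$ for all $j\le U/2$. For $\beta_n$ as in Lemma 4 and every $x$,*
$$
\sum_{n=2}^UE_f\,\beta_n(x-Y_{0,U-n})\le C .
$$

*Proof.* Let $m=\lfloor U/2\rfloor$. By (7), the terms with $n>m$ sum to at most $C$. For $2\le n\le m$ we have $U-n\ge m$ and $Y_{0,U-n}=\max\{M_m,Y_{m,U-n}\}$. Since $\beta_n\ge0$,
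$$
\beta_n(x-Y_{0,U-n})\le\beta_n(x-M_m)+\beta_n(x-Y_{m,U-n}).
$$
By Lemma 5 and (10), the expectations of the first terms sum to at most $C$.

For the second terms, choose $r\ge0$ with $D(r)=(n^2m)^{-1/3}$. If $D(0)$ is smaller than this value, take $r=0$, in which case the indicator in (3) vanishes. The variable $Y_{m,U-n}-S_m$ depends only on inputs after time $m$. In either case, (3) and Lemma 2(b) give
$$
E_f\,\theta_n(x-Y_{m,U-n})\le C(n/m)^{1/3}.
$$
By (7) and Jensen's inequality, the second terms contribute at most $C\sum_{n\le m}n^{-1}(n/m)^{1/6}\le C$. ∎

The proof now closes by induction on the horizon, in the spirit of inductive proofs of Berry–Esseen bounds [1].

*Proof of Theorem 1.* We have $\delta_0=\delta_1=0$. Let $T\ge2$, and suppose that $\delta_j\le1/4$ for all $j<T$. We bound $\Gamma_{T'}(x)$ for $T'\le T$.

Fix a run length $k$. In the term indexed by $(t,k)$, let $x_1,\dots,x_{k-1}$ be the values of the interior variables $X_{t+1},\dots,X_{t+k-1}$. Put
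$$
s=\sum_{i=1}^{k-1}\xi(x_i),\qquad c=\max_{0\le j\le k-1}\sum_{i=1}^j\xi(x_i),
$$
with $s=c=0$ if $k=1$. Then
$$
Y_{t,T'}=S_t+\max\{c,\;s+\xi_{t+k}+V\},
$$
where $V$ is $Y_{0,T'-t-k}$ computed from the inputs after time $t+k$. The factors $L_j$ in $G^{T'}_{t,k}$ give those inputs the law $P_f$, independently of the earlier ones.

Define a kernel $H$ and a weight $\omega$ as follows. For $k=1$, let $H=K$ and $\omega=1$. For $k\ge2$, let
$$
H(u,v)=K(u,x_1)K(x_{k-1},v),\qquad \omega=\prod_{i=1}^{k-2}K(x_i,x_{i+1}).
$$
The kernel $H$ is centered, and $K_t\cdots K_{t+k-1}=\omega H(X_t,X_{t+k})$.

Fix the interior values and $V$, and integrate over the $n=t+1$ variables $X_1,\dots,X_t,X_{t+k}$. The event $\{Y_{t,T'}>x\}$ reads
$$
S_t+\max\{c-s-V,\;\xi_{t+k}\}>x-s-V .
$$
By (6), the integral is at most $|\omega|\,\|H\|_2\,\beta_n(x-s-V)$ in absolute value. Here $\beta_n$ is associated with $H/\|H\|_2$; if $H=0$, the integral vanishes.

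Keep the interior values fixed, average over $V$, and sum over $t$. Proposition 2, with $U=T'-k+1$, bounds the result by $C|\omega|\,\|H\|_2$.

It remains to integrate over the interior values. For $k\ge2$ we have $\|H\|_2=\|K(\cdot,x_1)\|_2\,\|K(x_{k-1},\cdot)\|_2$. Each of these two factors has $L^2(\pi)$-norm $\phi$, and $|K|$ has operator norm at most $\phi$. So the integral of $|\omega|\,\|H\|_2$ is at most $\phi^k$, as it also is for $k=1$. Thus
$$
|\Gamma_{T'}(x)|\le C\sum_{k\ge1}\phi^k\le2C\phi .
$$

This estimate is uniform in $w$. Lemma 1 gives $\delta_T\le C_0\phi$, where $C_0$ is absolute. If $\phi\le\min\{1/2,\,1/(4C_0)\}$, then $\delta_T\le1/4$ and the induction continues. For larger $\phi$, the theorem follows from $\delta_T\le1$. Finally, the events $\{M_T>z\}$ increase to $\{M_\infty>z\}$, which gives the case $T=\infty$. ∎

## 5 Sharpness and the Role of the $\phi^2$-Coefficient

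**Theorem 2.** *(a) Let $1\ge\lambda_1\ge\dots\ge\lambda_d>0$ and $\kappa=\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$. There is a finite-state stationary chain with $s_i\le\lambda_i$ for $i\le d$ and $s_i=0$ for $i>d$, and a function $\xi$ with negative mean, such that*
$$
P_f(M_\infty=0)-P_0(M_\infty=0)\ge\kappa/7 .
$$

*(b) Let $\delta>0$ and $p>2$. Let $F:[0,\infty)\to\mathbb R$ be convex, with $F(1)=0$ and $F(t)=o(t^2)$ as $t\to\infty$. There is a finite-state stationary chain, and a function $\xi$ with negative mean, such that*
$$
\sum_is_i^p\le\delta,\qquad E_0F(L)\le\delta,\qquad P_f(M_\infty=0)\ge1-\delta,\qquad P_0(M_\infty=0)\le\delta .
$$

Reversing time gives the same statements for $W_\infty$. Part (a) and Theorem 1 show that the worst error, given these bounds on the canonical correlations, lies between $\kappa/7$ and a constant multiple of $\kappa$. In part (b), the choices $F(t)=t\log t$, $(\sqrt t-1)^2$ and $|t-1|$ cover mutual information, Hellinger distance and total variation.

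*Proof.* Let $\alpha_i=\lambda_i^2/(4\kappa^2)\le1/4$. On $\{0,1,\dots,2d\}$, for small $\epsilon>0$, define
$$
\pi(2i)=\epsilon^i,\qquad\pi(2i-1)=\alpha_i\epsilon^i\qquad(1\le i\le d),
$$
and give the remaining mass to state $0$. For large $b$, let $\xi(0)=0$ and $\xi(j)=(-1)^{j+1}b^j$ for $j\ge1$. Odd states are upward jumps, and each is much smaller than the downward jump of the next state. Put
$$
K(x,y)=\kappa\sum_{i=1}^df_i(x)g_i(y),\qquad
f_i=\epsilon^{-i}1_{\{2i\}}-1,\qquad
g_i=1_{\{2i-1\}}-\frac{\alpha_i\epsilon^i}{\pi(0)}1_{\{0\}} .
$$

*The chain.* The kernel $K$ is centered. When $\pi(0)\ge1/2$,
$$
L(x,2i)=1,\qquad L(x,2i-1)=1-\kappa+\kappa\epsilon^{-i}1\{x=2i\},\qquad \tfrac12\le L(x,0)\le2 .
$$
So $L$ defines an irreducible stationary chain. As $\epsilon\to0$, the Gram matrices of $\{\epsilon^{i/2}f_i\}$ and of $\{(\alpha_i\epsilon^i)^{-1/2}g_i\}$ tend to the identity. Hence $s_i\to\kappa\sqrt{\alpha_i}=\lambda_i/2$ for $i\le d$. The rank of $K$ is at most $d$.

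*Reduction to records.* Call a state a record if it is visited before every larger state. Let $G$ be the event that no odd state is a record. For fixed $\epsilon$, we claim that $1\{M_\infty=0\}\to1_G$ almost surely as $b\to\infty$, under either model.

If an odd state $j$ is a record at time $t$, then $S_t\ge b^j-tb^{j-1}>0$ for $b>t$. On $G$, let $t^*$ be the first visit to $2d$. Before $t^*$, the largest state seen so far is always even, so $S_t\le0$ for all $t<t^*$ once $b\ge t^*$. By the ergodic theorem there is a random $c>0$ such that, for all $t\ge t^*$, state $2d$ has been visited at least $ct$ times by time $t$. So $S_t\le0$ for all $t\ge t^*$ once $b\ge1/c$. This proves the claim. Also $E_0\xi_1<0$ for large $b$.

*The probability of $G$.* We use the classical independence argument for record values [18]. Let $\tilde\pi(y)=\pi(y)$ for even $y$, and $\tilde\pi(y)=(1-\kappa)\pi(y)$ for odd $y$. From any state $x$, the transition probability to a state $y>x$ is $\tilde\pi(y)$. So if the largest state seen is $j$, the next record is $y>j$ with probability proportional to $\tilde\pi(y)$.

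Condition on $X_1=0$, an event whose probability tends to one as $\epsilon\to0$. Whichever smaller states are records, a state $y\ge1$ is then a record with conditional probability $\tilde\pi(y)/\sum_{y'\ge y}\tilde\pi(y')$. The same holds under $P_0$ with $\pi$ in place of $\tilde\pi$. Therefore, as $\epsilon\to0$,
$$
P_f(G)\to\prod_{i=1}^d\frac1{1+(1-\kappa)\alpha_i},\qquad P_0(G)\to\prod_{i=1}^d\frac1{1+\alpha_i}.\tag{12}
$$

*Part (a).* If $\sum_i\lambda_i^2\le1$, then $\sum_i\alpha_i=1/4$. The difference of the limits in (12) is then at least
$$
\prod_i\frac1{1+\alpha_i}\cdot\sum_i\frac{\kappa\alpha_i}{1+\alpha_i}\ge e^{-1/4}\,\frac\kappa5>\frac\kappa7 .
$$
Otherwise $\kappa=1$ and $\sum_i\alpha_i>1/4$, and the difference is at least $1/5$. In both cases, choose $\epsilon$ small and then $b$ large.

*Part (b).* Take $\lambda_i=d^{-\nu}$ for all $i\le d$, where $1/p<\nu<1/2$. Then $\kappa=1$. As $d\to\infty$ we have $\sum_i\lambda_i^p\to0$ and $\sum_i\alpha_i\to\infty$. So the first limit in (12) equals one, and the second tends to zero.

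For fixed $d$, we check that $E_0F(L)\to0$ as $\epsilon\to0$. The pair $(2i,2i-1)$ contributes $\alpha_i\epsilon^{2i}F(\epsilon^{-i})\to0$. At the pair $(0,0)$, we have $L\to1$. The other pairs have total mass tending to zero, and $0\le L\le2$ on them. Choose $d$ large, then $\epsilon$ small, then $b$ large. ∎

## 6 Concluding Remarks

For a single-server queue with stationary Markov input, a small $\phi^2$-coefficient by itself guarantees that the i.i.d. model gives an accurate waiting-time distribution function. The guarantee does not weaken with the load, the horizon or the tails. Theorem 2 shows that maximal correlation and mutual information cannot play this role.

The result has limits. The error is additive, so it gives no relative accuracy for very small tail probabilities. The constant produced by the proof is large, and we have not tried to optimize it. It would be useful to know whether Lam's derivative can replace it up to an $o(\phi)$ error that is uniform over all queues. We also do not know whether Theorem 1 holds in total variation or for several servers. Lemma 1 uses the single random-walk barrier, and Lemma 4 uses the monotonicity of the indicator.

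## A Proofs of Technical Results

Let $\mathsf P$ be the transition operator, so that $\mathsf Pg=\pi(g)+Kg$. Recall that the operator norm of $K$ is at most $\phi\le1/2$.

*Proof of Lemma 2(a).* With probability at least $1-nD(r)$, we have $|\xi_i-\xi_*|\le r$ for all $i\le n$. This settles the case $r=0$.

For $r>0$, let $g$ be the function $(-r)\vee(\xi-\xi_*)\wedge r$ minus its mean. Then $\|g\|_2^2\le r^2D(r)$, and on the event above, $S_j-j\mu(r)=\sum_{i\le j}g(X_i)$ for all $j\le n$.

We use the martingale decomposition of Gordin and Lifšic [9]. Put $\hat g=\sum_{k\ge0}K^kg$, so that $\|\hat g\|_2\le2\|g\|_2$ and $g=\hat g-\mathsf P\hat g$. Extending the stationary chain to time zero,
$$
\sum_{i\le j}g(X_i)=\sum_{i\le j}\big[\hat g(X_i)-\mathsf P\hat g(X_{i-1})\big]+\mathsf P\hat g(X_0)-\mathsf P\hat g(X_j).
$$
Apply Kolmogorov's maximal inequality to the martingale. Apply Chebyshev's inequality and a union bound to the last two terms. The probability that the absolute value exceeds $r$ for some $j\le n$ is at most $Cn\|g\|_2^2/r^2\le CnD(r)$. ∎

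*Proof of Lemma 2(b).* The case $n=1$ is trivial, and the case $r=0$ follows by letting $r\downarrow0$. So let $n\ge2$ and $r>0$. We follow Esseen's method [7], which starts from his inequality
$$
Q_f(V,r)\le Cr\int_{-1/r}^{1/r}\big|E_fe^{itV}\big|\,dt ,
$$
valid for every real random variable $V$.

Fix $t$. Let $\mathsf E$ be multiplication by $e^{it\xi}$, and let $v=1-|E_0e^{it\xi_1}|^2$. For every $g$ in complex $L^2(\pi)$,
$$
\|\mathsf Pg\|_2^2\le\|g\|_2^2-\tfrac34\mathrm{Var}_\pi(g).
$$
Take $\|g\|_2=1$ and put $\epsilon=1-\|\mathsf{PEP}g\|_2^2$. Applying this inequality twice shows that $\mathrm{Var}_\pi(g)$ and $\mathrm{Var}_\pi(\mathsf{EP}g)$ are both at most $4\epsilon/3$. Since $\mathsf{EP}g=\pi(g)e^{it\xi}+\mathsf EKg$,
$$
|\pi(g)|\sqrt v\le\mathrm{sd}_\pi(\mathsf{EP}g)+\tfrac12\mathrm{sd}_\pi(g)\le\sqrt{3\epsilon}.
$$
Therefore $v=v|\pi(g)|^2+v\,\mathrm{Var}_\pi(g)\le5\epsilon$. This proves that $\|\mathsf{PEP}\|\le e^{-v/10}$.

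By the Markov property, $E_fe^{itV}=\pi\big((\mathsf{PE})^n\chi\big)$ for some function $\chi$ with $|\chi|\le1$. Hence
$$
|E_fe^{itV}|\le e^{-\lfloor n/2\rfloor v/10}\le e^{-nv/30}.
$$

Let $\zeta$ be the difference of two independent copies of $\xi_1$, so that $v=E(1-\cos t\zeta)$. Put $\omega(\zeta)=\min\{1,\zeta^2/r^2\}$. The symmetrization inequality $P(|\zeta|>x)\ge\frac12P(|\xi_1-\xi_*|>x)$ gives $E\omega(\zeta)\ge D(r)/2$.

Let $a=nE\omega(\zeta)/30$. Let $\tilde E$ denote expectation under the law of $\zeta$ reweighted by $\omega(\zeta)/E\omega(\zeta)$. By Jensen's inequality,
$$
e^{-nv/30}\le\tilde E\exp\Big(-a\,\frac{1-\cos t\zeta}{\omega(\zeta)}\Big).
$$
For each fixed $\zeta\ne0$,
$$
r\int_{-1/r}^{1/r}\exp\Big(-a\,\frac{1-\cos t\zeta}{\omega(\zeta)}\Big)dt\le\frac C{\sqrt a}.
$$
When $|\zeta|\le r$, this follows from $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. When $|\zeta|>r$, it follows from the same inequality and periodicity. Since $a\ge nD(r)/60$, the proof is complete. ∎

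*Proof of (5).* Let $\sigma^2=Eh_1^2$, which we may take positive and finite, and let $\bar h_p=(h_1+\dots+h_p)/p$. We first show that $\sum_pP(|\bar h_p|>1)\le C\sigma^2$.

The terms with $p\le2\sigma^2$ contribute at most $2\sigma^2$. For $p>2\sigma^2$, the variable $h_11\{|h_1|\le p\}$ has mean at most $\sigma^2/p<1/2$ in absolute value. Truncation and the fourth-moment Markov inequality give
$$
P(|\bar h_p|>1)\le pP(|h_1|>p)+Cp^{-3}E\big[h_1^4;|h_1|\le p\big]+Cp^{-2}\sigma^4 .
$$
Each of these three terms has sum at most $C\sigma^2$ over $p>2\sigma^2$.

By scaling, $\sum_pP(|\bar h_p|>t)\le C\sigma^2/t^2$ for every $t>0$. Multiply by $\Phi'(t)$ and integrate, using $\int_0^\infty\Phi'(t)t^{-2}\,dt=3$. ∎

## References

[1] E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, 66:379–386, 1984.

[2] A. A. Borovkov. Some estimates of the convergence rate in stability theorems. *Teor. Veroyatnost. i Primenen.*, 22(4):689–699, 1977.

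[3] F. Ciucu and F. Poloczek. Two extensions of Kingman's GI/G/1 bound. *Proc. ACM Meas. Anal. Comput. Syst.*, 2(3), 2018.

[4] G. Cohen, N. Peri and A. Ta-Shma. Expander random walks: a Fourier-analytic approach. In *Proceedings of STOC*, 2021.

[5] D. F. de Bernardini, C. Gallesco and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532, 2016.

[6] P. Erdős. On a theorem of Hsu and Robbins. *Ann. Math. Statist.*, 20:286–291, 1949.

[7] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9:290–308, 1968.

[8] L. Golowich and S. Vadhan. Pseudorandomness of expander random walks for symmetric functions and permutation branching programs. In *Proceedings of the Computational Complexity Conference*, 2022.

[9] M. I. Gordin and B. A. Lifšic. The central limit theorem for stationary Markov processes. *Dokl. Akad. Nauk SSSR*, 239:766–767, 1978.

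[10] P. L. Hsu and H. Robbins. Complete convergence and the law of large numbers. *Proc. Nat. Acad. Sci. USA*, 33:25–31, 1947.

[11] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

[12] H. Lam. Sensitivity to serial dependency of input processes: a robust approach. *Management Science*, 64(3):1311–1327, 2018.

[13] H. O. Lancaster. The structure of bivariate distributions. *Ann. Math. Statist.*, 29:719–736, 1958.

[14] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14:958–970, 2004.

[15] M. Livny, B. Melamed and A. K. Tsiolis. The impact of autocorrelation on queuing systems. *Management Science*, 39(3):322–339, 1993.

[16] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58:497–520, 1962.

[17] S. Mou and S. T. Maguluri. Heavy traffic queue length behaviour in a switch under Markovian arrivals. arXiv:2006.06150, 2020.

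[18] R. W. Shorrock. On record values and record times. *J. Appl. Probab.*, 9:316–326, 1972.

[19] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.

[20] W. Whitt and W. You. Using robust queueing to expose the impact of dependence in single-server queues. *Operations Research*, 66(1):184–199, 2018.

[21] V. M. Zolotarev. On the stochastic continuity of the queuing systems of type G|G|1. *Teor. Veroyatnost. i Primenen.*, 21(2):260–279, 1976.
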